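# Proving Metrizability of GAN with a Single Mean Difference

Claude

*Autonomous unpublished manuscript*

## Abstract

The discriminator of a generative adversarial network (GAN) is meant to tell the generator how far it is from the data. Takida et al. (2024) gave three conditions for a possibly suboptimal discriminator to do so: *direction optimality*, *separability*, and *injectivity*. Their argument passes through sliced optimal transport. We give a half-page proof that uses no transport theory and examines one vector, the difference of the feature means. Direction optimality makes the excess loss equal to the length of this vector. If the vector vanishes, the other two conditions force the distributions to coincide. The proof covers every loss allowed by the original theorem, with the conclusion understood through the reweighted objective, as in the original proof. We also settle the word-for-word reading, which concerns global minimizers of the unweighted objective. That reading is false in general. We prove it for exactly those losses for which it holds, and these include all the losses used by Takida et al.

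## 1 Introduction

A GAN (Goodfellow et al., 2014) fits a generator measure $\mu_\theta$ to a target $\mu_0$ by descending a loss supplied by a discriminator. When the discriminator is optimal, this loss is a divergence or a distance (Goodfellow et al., 2014; Arjovsky et al., 2017). Trained discriminators are seldom optimal, which led Takida et al. (2024), hereafter [T], to the following notion.

**Definition 1.1 (Metrizable discriminator, after [T]).** Let $\mathcal D$ be a distance on probability measures. A discriminator $f$ is *$(\mathcal J,\mathcal D)$-metrizable* for $\mu_\theta$ and $\mu_0$ if
$$\theta\in\arg\min_\vartheta\mathcal J(\vartheta;f)\quad\Longrightarrow\quad\theta\in\arg\min_\vartheta\mathcal D(\mu_0,\mu_\vartheta).$$
It is *$\mathcal J$-metrizable* if this holds for some $\mathcal D$.

The main result of [T], their Theorem 5.3, gives sufficient conditions for metrizability. It underlies the Slicing Adversarial Network and later models (Shibuya et al., 2023; Takida et al., 2025). The only proof we know is the original one. It relates the loss to a functional mean divergence (FM\*), compares FM\* with a max-sliced Wasserstein divergence (max-ASW), and verifies the metric axioms for the latter. This prompts our question.

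**Question 1.2.** Can metrizability be read directly from the feature means?

We formulate the question in Sec. 3, answer it in Sec. 4, and obtain the theorem in Sec. 5. Table 1 compares the two routes. Dropping the comparison with max-ASW also closes a gap, because the two divergences can differ even under separability (Example C.1).

**Table 1:** Ingredients of the two proofs. Numbers in the middle column refer to [T].

| Step | Original proof | This paper |
|---|---|---|
| From the loss to FM\* | Lemmas D.1 and 5.1, Proposition 3.5 | Equality in Cauchy–Schwarz |
| From FM\* to max-ASW | Radon transform and quantile formula for $W_1$ (Lemma 4.3) | Not needed |
| Metric axioms for max-ASW | Lemmas 4.4 and D.2 | Not needed |
| FM\* $=0$ forces equality | Both preceding rows (Proposition 4.5) | Half-spaces (Lemma 4.1) |
| Removing the weights | Lemma 5.2 | Division by the weight |

The statement itself needs care. The original proof applies Definition 1.1 to a reweighted objective and links that objective to $\mathcal J$ by a gradient identity. Theorem 5.1 proves these assertions for all losses. Applying Definition 1.1 to $\mathcal J$ itself is a different claim, and it fails for some losses. Sec. 6 determines which ones.

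## 2 Preliminaries

### 2.1 Notations

The sample space $X\subseteq\mathbb R^{D_x}$ is Borel, and $\mathcal P(X)$ is the set of Borel probability measures on it. A feature map $h:X\to\mathbb R^D$ is bounded and Borel. We write $h_\sharp\mu$ for the pushforward of $\mu$, and set
$$d_h(\mu,\nu):=\mathbb E_\mu[h]-\mathbb E_\nu[h].$$

### 2.2 Generator Objectives and Their Weights

The generator measure is $\mu_\theta=g_{\theta\sharp}\sigma$ for a latent distribution $\sigma$. We call $\{\mu_\theta\}_\theta$ the *model*. The discriminator is $f=\langle\omega,h\rangle$ with $\omega\in\mathbb S^{D-1}$. For differentiable $R:\mathbb R\to\mathbb R$ with $R'>0$, put
$$\rho:=R'\circ f,\qquad N_\mu:=\mathbb E_\mu[\rho],\qquad d\tilde\mu:=N_\mu^{-1}\rho\,d\mu .$$
As in [T], the reweighted target and model measures are assumed to exist. That is, their normalizers are finite, which is automatic for $R\in C^1$. The objective and its reweighted form are
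$$\mathcal J(\mu):=-\mathbb E_\mu[R\circ f],\qquad\tilde{\mathcal J}(\mu):=-\mathbb E_{\tilde\mu}[f].\tag{1}$$
We write $\mathcal J(\theta;f)=\mathcal J(\mu_\theta)$, and likewise for $\tilde{\mathcal J}$, which is called $\tilde{\mathcal J}_{\mathrm W}$ in [T]. The minus sign in $\mathcal J$ is missing from the printed theorem. It is present in the gradient formula and the Wasserstein loss of [T], and it is necessary (Example C.2).

The gradient computation of [T] holds the weight of each latent sample at its current value. To make this explicit, fix $\theta$ and define $\nu_\vartheta$ by
$$\mathbb E_{\nu_\vartheta}[k]:=N_{\mu_\theta}^{-1}\,\mathbb E_{z\sim\sigma}\big[\rho(g_\theta(z))\,k(g_\vartheta(z))\big]\quad\text{for bounded Borel }k.$$
Then $\nu_\theta=\tilde\mu_\theta$. In statements about gradients we assume, as [T] does, that we may differentiate under the expectation. The chain rule then gives
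$$\nabla_\theta\mathcal J(\theta;f)=-\mathbb E_{z\sim\sigma}\big[\rho(g_\theta(z))\nabla_\theta f(g_\theta(z))\big]=-N_{\mu_\theta}\nabla_\vartheta\mathbb E_{\nu_\vartheta}[f]\big|_{\vartheta=\theta}.\tag{2}$$

### 2.3 Two Textbook Facts

- **(F1)** Two probability measures on $\mathbb R^D$ with the same characteristic function are equal (Billingsley, 1995, Sec. 29).
- **(F2)** An injective Borel map $X\to\mathbb R^D$ sends Borel sets to Borel sets (Kechris, 1995, Corollary 15.2).

## 3 Formulation of Question 1.2

### 3.1 Functional Mean Divergence

Following [T], set
$$\mathrm{FM}^*_h(\mu,\nu):=\|d_h(\mu,\nu)\|_2 .$$
This is the Euclidean distance between two means, so it is symmetric and satisfies the triangle inequality. Only one metric axiom is in doubt.

**Question 3.1.** When does $d_h(\mu,\nu)=0$ imply $\mu=\nu$?

### 3.2 Direction Optimality as an Equality Case

Let $v=d_h(\mu,\nu)$. We call $u\in\mathbb S^{D-1}$ *optimal* for $(\mu,\nu)$ if it maximizes $d_{\langle u,h\rangle}(\mu,\nu)=\langle u,v\rangle$. By Cauchy–Schwarz,
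$$\langle u,v\rangle\le\|v\|_2,\quad\text{with equality exactly when $u$ is optimal.}\tag{3}$$
If $v\ne0$, the only optimal direction is $v/\|v\|_2$. If $v=0$, every direction is optimal.

## 4 Conditions for Metrizability: Analysis by Half-Spaces

### 4.1 Separability and Injectivity for Answering Question 3.1

We say that $h$ is *separable* for $(\mu,\nu)$ if, for every optimal direction $u$,
$$\mu\{\langle u,h\rangle\le\xi\}\le\nu\{\langle u,h\rangle\le\xi\}\quad\text{for all }\xi\in\mathbb R.\tag{4}$$
For $v\neq0$ this is Definition 4.2 of [T]. That definition normalizes $v$ and so leaves $v=0$ undefined. Our version therefore includes every case that theirs does. At $v=0$, imposing (4) in just one direction would not be enough (Example C.1).

**Lemma 4.1.** *If $h$ is injective and separable for $(\mu,\nu)$, then $d_h(\mu,\nu)=0$ implies $\mu=\nu$.*

The idea is that when all directions are optimal, (4) applies both to a half-space and to its complement, so it is an equality. All proofs are in Appx. A.

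### 4.2 From a Strict Gap to a Distance

Definition 1.1 asks for a distance on all measures, whereas FM\* can vanish on distinct, non-separable pairs. The next lemma supplies the formal extension.

**Lemma 4.2.** *Let $L$ be a real function on a subset of $\mathcal P(X)$ containing $\mu_0$ and the model. Put $S:=\{\mu_0\}\cup\{\mu:L(\mu)>L(\mu_0)\}$. There is a distance $\mathcal D$ on $\mathcal P(X)$ with*
$$\mathcal D(\mu_0,\mu)=L(\mu)-L(\mu_0)\quad\text{for }\mu\in S .$$
*If $\mu_\theta\in S$ minimizes $L$ over the model, it also minimizes $\mathcal D(\mu_0,\cdot)$ over the model.*

This distance depends on $\mu_0$. Such dependence is unavoidable, since in general no single distance agrees with FM\* on all separable pairs (Example C.1).

## 5 Why Does the Loss Measure a Distance?

We now state Theorem 5.3 of [T], with its conclusion written out.

**Theorem 5.1 (Metrizability).** *Let $R'>0$ and $f=\langle\omega,h\rangle$. Call $\theta$ admissible if the following conditions hold.*

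- ***(Direction optimality)*** *$\omega$ is optimal for $(\tilde\mu_0,\tilde\mu_\theta)$.*
- ***(Separability)*** *$h$ is separable for $(\tilde\mu_0,\tilde\mu_\theta)$.*
- ***(Injectivity)*** *$h$ is injective.*

*There is a distance $\mathcal D$ on $\mathcal P(X)$ such that, for every admissible $\theta$:*

*(a) The excess loss is the distance to the target:*
$$\tilde{\mathcal J}(\mu_\theta)-\tilde{\mathcal J}(\mu_0)=\mathrm{FM}^*_h(\tilde\mu_0,\tilde\mu_\theta)=\mathcal D(\mu_0,\mu_\theta).$$

*(b) The discriminator $f$ is $(\tilde{\mathcal J},\mathcal D)$-metrizable for $\mu_\theta$ and $\mu_0$.*

*(c) Whenever the gradient on the right exists,*
$$\nabla_\theta\mathcal J(\theta;f)=N_{\mu_\theta}\,\nabla_\vartheta\mathrm{FM}^*_h(\tilde\mu_0,\nu_\vartheta)\big|_{\vartheta=\theta}.$$
*It exists if $\mu_\theta\ne\mu_0$ and $\vartheta\mapsto\mathbb E_{\nu_\vartheta}[h]$ is differentiable at $\theta$.*

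Parts (a)–(c) are the three assertions that the proof in [T] sums up as "$\mathcal J$-metrizable". If every $\theta$ is admissible, (a) shows that $\tilde{\mathcal J}$ and FM\* have exactly the same minimizers. For the Wasserstein and hinge losses, $R(t)=t$, so $\tilde{\mathcal J}=\mathcal J$ and $\nu_\vartheta=\mu_\vartheta$.

## 6 Minimizers of the Unweighted Objective

For nonlinear $R$, the minimizers of $\mathcal J$ and $\tilde{\mathcal J}$ may differ. Whether Definition 1.1 holds for $\mathcal J$ itself is decided by the following property:
$$\varphi_s(t):=\frac{R(t)-R(s)}{R'(t)}\ \text{ is strictly increasing in $t$, for every }s\in\mathbb R.\tag{M}$$

**Theorem 6.1.** *Let $R'>0$.*

1. *If (M) holds, there is a distance $\mathcal D$ such that, at every admissible $\theta$, $f$ is $(\mathcal J,\mathcal D)$-metrizable and $\mathcal D(\mu_0,\mu_\theta)=\mathcal J(\mu_\theta)-\mathcal J(\mu_0)$.*
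2. *If (M) fails, there are a target, a model, and a discriminator for which every $\theta$ is admissible, yet $\mathcal J$-metrizability fails.*
3. *If $R'$ is log-concave, then (M) holds.*
4. *If the model contains all point masses, then $f$ is $\mathcal J$-metrizable at every admissible $\theta$, with or without (M).*

The weights in Table 2 of [T] are $1$, $1-\varsigma$, and $\varsigma$, where $\varsigma$ is the sigmoid. All three are log-concave. Hence the word-for-word statement holds for the Wasserstein, hinge, saturating, and non-saturating losses, with any model.

## 7 Conclusion

The metrizability theorem follows from the equality case of Cauchy–Schwarz and a comparison of half-spaces. Direction optimality identifies the excess loss with the norm of a mean difference. In Theorem 5.1, separability and injectivity are needed only when that difference is zero. The conclusion transfers to the unweighted objective, for all models, precisely under (M).

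## Appendix A: Proofs

### A.1 The Main Theorem

**Lemma 4.1** (equal means force equal measures).

*Proof.* Let $P=h_\sharp\mu$ and $Q=h_\sharp\nu$. Since $d_h(\mu,\nu)=0$, every direction is optimal, and (4) gives $P(H)\le Q(H)$ for every closed half-space $H$. The complement of $H$ is an increasing union of closed half-spaces, so it obeys the same inequality. Hence $P(H)=Q(H)$.

Each linear functional therefore has the same law under $P$ and $Q$. Their characteristic functions agree, and $P=Q$ by (F1). For Borel $B\subseteq X$, injectivity and (F2) give $\mu(B)=P(h(B))=Q(h(B))=\nu(B)$. ∎

**Lemma 4.2** (a strict gap extends to a distance).

*Proof.* Put $a=L-L(\mu_0)$ on $S$ and $a=1$ elsewhere. Then $a\ge0$, and $a$ vanishes only at $\mu_0$. Define $\mathcal D(\mu,\mu)=0$, and $\mathcal D(\mu,\nu)=a(\mu)+a(\nu)$ for $\mu\ne\nu$. This is symmetric and positive off the diagonal, and a detour through a third measure $\kappa$ adds $2a(\kappa)\geq0$. So $\mathcal D$ is a distance, and $\mathcal D(\mu_0,\cdot)=a$.

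Let $\mu_\theta\in S$ minimize $L$ over the model. If $\mu_\theta=\mu_0$, its distance to $\mu_0$ is zero. Otherwise $L(\mu_\vartheta)\ge L(\mu_\theta)>L(\mu_0)$ for all $\vartheta$. The model then lies in $S$, where $a$ and $L$ differ by a constant. ∎

**Theorem 5.1** (metrizability).

*Proof.* Let $\theta$ be admissible and put $v=d_h(\tilde\mu_0,\tilde\mu_\theta)$. Direction optimality and (3) give
$$\tilde{\mathcal J}(\mu_\theta)-\tilde{\mathcal J}(\mu_0)=\langle\omega,v\rangle=\|v\|_2=\mathrm{FM}^*_h(\tilde\mu_0,\tilde\mu_\theta).$$
This is positive unless $v=0$. In that case Lemma 4.1 gives $\tilde\mu_\theta=\tilde\mu_0$, and dividing by $\rho>0$ and normalizing gives $\mu_\theta=\mu_0$. Thus $\mu_\theta\in S$ for $L=\tilde{\mathcal J}$, and Lemma 4.2 yields (a) and (b).

For (c), put $v_\vartheta=d_h(\tilde\mu_0,\nu_\vartheta)$, so that $v_\theta=v$. The function $\|v_\vartheta\|_2-\langle\omega,v_\vartheta\rangle$ is nonnegative and vanishes at $\vartheta=\theta$. Its gradient there is zero, so at $\vartheta=\theta$, by (2),
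$$\nabla_\vartheta\|v_\vartheta\|_2=\nabla_\vartheta\langle\omega,v_\vartheta\rangle=-\nabla_\vartheta\mathbb E_{\nu_\vartheta}[f]=N_{\mu_\theta}^{-1}\nabla_\theta\mathcal J(\theta;f).$$
Finally, $\mu_\theta\ne\mu_0$ implies $v\neq0$, and the norm is differentiable away from zero. ∎

### A.2 The Unweighted Objective

**Theorem 6.1** (the word-for-word reading).

*Proof.* The weight cancels the denominator of $\varphi_s$, so
$$\mathcal J(\mu)=-R(s)-N_\mu\,\mathbb E_{\tilde\mu}[\varphi_s\circ f].\tag{5}$$

*Part 1.* By the intermediate value theorem, choose $s$ with $R(s)=-\mathcal J(\mu_0)$. Then $\mathbb E_{\tilde\mu_0}[\varphi_s\circ f]=0$. Let $\theta$ be admissible with $\mu_\theta\ne\mu_0$, and let $q_0,q_\theta$ be the quantile functions of $f$ under $\tilde\mu_0,\tilde\mu_\theta$. Inequality (4) with $u=\omega$ gives $q_0\ge q_\theta$, and Theorem 5.1(a) gives $\int_0^1(q_0-q_\theta)>0$. By (5) and (M),
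$$\mathcal J(\mu_\theta)-\mathcal J(\mu_0)=N_{\mu_\theta}\int_0^1(\varphi_s\circ q_0-\varphi_s\circ q_\theta)>0 .$$
Now apply Lemma 4.2 with $L=\mathcal J$.

*Part 2.* Take $s$ and $t_1<t_2$ with $\varphi_s(t_1)\ge\varphi_s(t_2)$. Since $\varphi_s(t)$ has the sign of $t-s$, both points lie strictly on one side of $s$. Choose $t_3$ on the other side, and $\lambda\in(0,1)$ with $\lambda\varphi_s(t_2)+(1-\lambda)\varphi_s(t_3)=0$.

Let $X$ be a compact interval containing these points, with $h(x)=x$ and $\omega=1$. Take the model $\{\mu_0,\mu_1\}$ determined by
$$\tilde\mu_0=\lambda\delta_{t_2}+(1-\lambda)\delta_{t_3},\qquad\tilde\mu_1=\lambda\delta_{t_1}+(1-\lambda)\delta_{t_3}.$$
Both members satisfy the three conditions, and (5) gives $\mathcal J(\mu_1)\le-R(s)=\mathcal J(\mu_0)$. Thus $\mu_1$ minimizes $\mathcal J$, whereas any distance to $\mu_0$ is minimized only by $\mu_0$.

*Part 3.* We have $\varphi_s(s)=0$ and
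$$\varphi_s(t)=\int_0^{t-s}\frac{R'(t-y)}{R'(t)}\,dy\quad(t>s),\qquad\varphi_s(t)=-\int_0^{s-t}\frac{R'(t+y)}{R'(t)}\,dy\quad(t<s).$$
Both integrands are positive. By log-concavity, the first is nondecreasing in $t$ and the second is nonincreasing. As $t$ increases, the first interval grows and the second shrinks. Hence $\varphi_s$ is strictly increasing.

*Part 4.* Suppose an admissible $\theta$ minimizes $\mathcal J$. Comparison with point masses gives $\mathbb E_{\mu_\theta}[R\circ f]\ge R(\sup f)$, so $f=\sup f$ holds $\mu_\theta$-almost surely. Then $\tilde{\mathcal J}(\mu_\theta)=-\sup f\le\tilde{\mathcal J}(\mu_0)$. Theorem 5.1(a) forces $\mu_\theta=\mu_0$, which minimizes every distance to $\mu_0$. ∎

## Appendix B: Related Work

### B.1 Work on GAN Objectives

The three conditions, the reweighting, and the use of (3) are due to [T]. The identity (3) appeared earlier in mean feature matching (Mroueh et al., 2017). Our proof of Theorem 5.1(c) writes out the elementary envelope argument for which [T] cites Milgrom and Segal (2002). Takida et al. (2025) restate the theorem informally for $R(t)=t$, where the two readings agree.

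### B.2 Work on Slicing and Stochastic Order

The original proof builds on max-sliced, generalized, and augmented sliced distances (Deshpande et al., 2019; Kolouri et al., 2019; Chen et al., 2022). It also uses the fact that $W_1$ between stochastically ordered laws is the difference of their means (see De Angelis and Gray, 2021). Díaz Martín et al. (2026) study the different question of when one nonlinear slice recovers the ambient $W_1$.

The passage from half-spaces to measures in Lemma 4.1 is the argument of Cramér and Wold (1936). The same fact lies behind the lemma of Chen et al. that [T] imports. What changes here is that separability is applied to half-spaces directly, with no sliced distance in between.

The distance in Lemma 4.2 is the classical "post office" metric. Theorem 6.1(3) is a form of the monotone hazard rate property of log-concave densities (Bagnoli and Bergstrom, 2005). For stochastic orders under reweighting, see Izadkhah et al. (2015).

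### B.3 Limitations

Like the original theorem, ours concerns population objectives and makes no claim that training converges. The conditions must also hold at the parameter under discussion. They hold trivially when $\mu_\theta=\mu_0$ and $h$ is injective, so their validity at one parameter cannot control minimizers elsewhere.

## Appendix C: Examples

**Example C.1 (Separability does not identify the two divergences).** Let $X=[-1,1]^2$, $h(x)=x$, and $0<\varepsilon<1$. Put
$$\mu=\delta_{(\varepsilon,0)},\qquad\nu=\delta_{(0,0)},\qquad\nu'=\tfrac12\big(\delta_{(0,1)}+\delta_{(0,-1)}\big).$$
Both $(\mu,\nu)$ and $(\mu,\nu')$ are separable, with optimal direction $(1,0)$ and $\mathrm{FM}^*_h=\varepsilon$.

The max-ASW is the largest $W_1$ distance between one-dimensional projections of the features. For $(\mu,\nu')$ it is at least $1$, as the direction $(0,1)$ shows. The proof of Lemma 4.3 in [T] identifies FM\* with $W_1$ on one slice, but that slice need not be the maximal one.

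More generally, a distance agreeing with FM\* on all separable pairs would satisfy $\mathcal D(\nu,\nu')\le2\varepsilon$ for every $\varepsilon$, which is impossible. Finally, the distinct measures $\nu$ and $\nu'$ have equal means and satisfy (4) for $u=(1,0)$. So one direction does not suffice when $v=0$.

**Example C.2 (The conventions of Sec. 2.2 are needed).** Let $X=[-2,2]$, $h(x)=x$, $\omega=1$, and $R(t)=te^{t^2}$. Then $\varphi_0(t)=t/(1+2t^2)$ is odd, and $\varphi_0'<0$ on $(1,2)$. Fix a smooth nonzero $\psi\ge0$ supported in $(1,2)$ with $|\psi'|\le1/8$. With $\tau=\sin^2\theta$, let $\mu_\theta$ have density
$$\frac{1/4+\tau\psi'}{M(\tau)\,R'},\qquad M(\tau):=\int_X\frac{1/4+\tau\psi'}{R'}.$$
The target is the measure at $\theta=0$. The density is smooth and positive, so the quantile function is a smooth generator.

The measure $\tilde\mu_\theta$ has density $1/4+\tau\psi'$. Its distribution function exceeds that of $\tilde\mu_0$ by $\tau\psi$, so every $\theta$ is admissible. Integration by parts gives
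$$\mathrm{FM}^*_h(\tilde\mu_0,\tilde\mu_\theta)=\tau\int_X\psi,\qquad\mathcal J(\mu_\theta)=\frac{\tau}{M(\tau)}\int_X\varphi_0'\,\psi .$$
Since $M$ is affine and positive, $\tau/M(\tau)$ has derivative $M(0)/M(\tau)^2>0$. Hence FM\* increases with $\tau$ while $\mathcal J$ decreases.

Thus the word-for-word reading fails even for a smooth generator, and Theorem 5.1(c) would fail if the weights were differentiated too. Lastly, take $R(t)=t$ in the same construction and use the printed plus sign. The objective becomes $-\tau\int_X\psi$, which is again minimized away from the target.
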